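\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\trk}{rk_t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the gap between maximum rank and term rank of submatrices of
Toeplitz block matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in characteristic zero, the maximum rank of every
submatrix of a block lower triangular Toeplitz block matrix with blocks
of a given pattern is at least $5/8$ of its term rank, and that no
constant above $1-1/e=0.632\ldots$ has this property. Over infinite
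fields of characteristic two, the best constant is $1/2$. For
submatrices in which any $j$ columns have nonzeros in at least
$j/\lambda$ rows, where $0<\lambda\le1/5$, we prove that the best
constant in characteristic zero is exactly $(1-e^{-\lambda})/\lambda$.
\end{abstract}

\section{Introduction}
Let $H(s)=\sum_{i\ge0}s^{-i}H_i$ be a formal Laurent series with matrix
coefficients over a field $\F$, and consider the Toeplitz block matrices
\[
T_k(H)=
\begin{pmatrix}
H_0\\
H_1&H_0\\
\vdots&\ddots&\ddots\\
H_{k-1}&\cdots&H_1&H_0
\end{pmatrix},\qquad k\ge1.
\]
Structural analysis of linear systems prescribes only the pattern of the
blocks. That is, $H$ depends on $p\in\F^q$ subject to the
\emph{structural condition}
\begin{equation}\label{e:str}
\begin{minipage}{11cm}
Every entry of $(H_0,\dots,H_{k-1})$ is zero or a component of $p$, and
distinct nonzero entries are distinct components.
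\end{minipage}
\end{equation}
Generic properties of the system are then read off from the maximum
ranks of $T_k(H)$ and of its submatrices $T$. The maximum rank of $T$ is
at most its \emph{term rank} $\trk T$, the largest number of nonzeros no
two of which share a row or a column. The term rank is easy to compute,
and it is the maximum rank obtained when the parameters may vary from
block to block \cite{Edmonds}.

Rei\ss ig \cite{Reissig} proved that the two ranks agree for $T=T_k(H)$,
over every field. For submatrices they need not agree. For instance,
\begin{equation}\label{e:small}
\begin{pmatrix}
p_1&0&p_3&0\\
p_2&0&0&p_3\\
0&p_1&p_4&0\\
0&p_2&0&p_4
\end{pmatrix}
\end{equation}
occurs as a submatrix, has term rank $4$, and annihilates
$(p_3,p_4,-p_1,-p_2)^T$.

We ask how much of Rei\ss ig's theorem survives for arbitrary
submatrices: which fraction of the term rank can always be attained, and
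is the answer still independent of the field? To state our results, let
$N(S)$ be the set of rows that have a nonzero in the set $S$ of columns,
and for $0<\lambda\le1$ call $T$ \emph{$\lambda$-expanding} if
$|S|\le\lambda|N(S)|$ for all $S$. Put
\[
\gamma_\F(\lambda)=\inf_T\frac{\max_{p}\rk T(p)}{\trk T},
\]
where $T$ ranges over the nonempty $\lambda$-expanding submatrices of
all $T_k(H)$ with \eqref{e:str}. For $\lambda=1$, the expansion
condition may be dropped without changing the infimum. We prove that in
characteristic zero,
\begin{equation}\label{e:main}
\varphi(\lambda):=\frac{6+3\lambda+\lambda^2}{6+6\lambda+3\lambda^2+\lambda^3}
\le\gamma_\F(\lambda)\le\frac{1-e^{-\lambda}}{\lambda},
\end{equation}
with equality on the right if $\lambda\le1/5$. In particular,
\begin{equation}\label{e:58}
\max_p\rk T(p)\ge\tfrac58\trk T
\end{equation}
for every submatrix $T$, and $5/8$ is within $0.008$ of the best
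constant. For infinite fields of characteristic two, we obtain the
smaller value $\gamma_\F(\lambda)=1/(1+\lambda)$. We do not determine the
exact value in characteristic zero for $\lambda>1/5$, or in odd
characteristic.

Earlier work on these matrices concerns equality of the two ranks; see
\cite{ShieldsPearson,Poljak89,Reissig,IwataShimizu} for positive results
and \cite{MurotaPoljak,Poljak92} for gaps that arise in controllability
problems. The quantitative results closest to ours are about arbitrary
linear spaces of matrices over infinite fields. Fortin and Reutenauer
\cite{FR} deduced from a lemma of Flanders \cite{Flanders} that the
maximum rank in such a space is at least half of its noncommutative
rank. Derksen and Makam \cite{DM} showed, using exterior multiplication,
that $1/2$ is best possible. Hirai \cite{Hirai} has recently given a
weighted version, with the constant $2/3$ if the coefficient matrices
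are skew-symmetric of rank two. Our result for characteristic two adapts
Flanders' argument and the examples of \cite{DM}. The upper bound in
\eqref{e:main} comes from a family that extends \eqref{e:small}, which
is, up to signs and transposition, an example of Eisenbud and Harris
\cite{EH}. Our main contribution consists of the lower bounds in
characteristic zero, which pass the constant $1/2$ of the general
theory.

The proofs of these bounds are analytic. We scale the matrix as in
\cite{SK,Gurvits}, choose the parameters Gaussian, and bound the
dimension of the kernel by the mean square of a test polynomial. Bounding
an atom of a measure in this way goes back to Chebyshev and Markov, and
atoms of spectral measures have been related to the noncommutative rank
in \cite{MSY}. The gain over $1/2$ is due to the fact that the
coefficient matrices of $T$ have nonnegative entries.

\section{Preliminaries}
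This section reduces the lower bounds to a normalized situation and sets
up the calculus used there.

Write $T(p)=\sum_{a=1}^qp_aA_a$. We call $T$ \emph{proper} if every entry
is zero or a parameter and no parameter occurs twice in a row or in a
column. Under \eqref{e:str}, all submatrices of $T_k(H)$ are proper. By
Hall's theorem, the term rank of a $\lambda$-expanding matrix is its
number of columns. Conversely, the columns covered by a maximum matching
of any $T$ form a $1$-expanding matrix of the same term rank. This
justifies our remark on $\lambda=1$. In characteristic zero, the maximum
rank of $T$ is its rank over $\mathbb{Q}(p_1,\dots,p_q)$, so that we may
work over $\mathbb{R}$ or $\mathbb{C}$.

A tuple of real $m\times n$ matrices $A_1,\dots,A_q$ is
\emph{$\lambda$-balanced} if all entries are nonnegative and
\begin{equation}\label{e:bal}
\sum_aA_a^TA_a=I,\qquad\sum_aA_aA_a^T=\lambda I.
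\end{equation}
Then $m=n/\lambda$. The \emph{relative rank} of the tuple is
$\rho=\frac1n\max_p\rk\sum_ap_aA_a$. The next lemma is a standard
application of matrix scaling.

\begin{lemma}\label{l:scale}
Let $0<\lambda\le1$ and let $f$ be nonincreasing on $(0,\lambda]$. Assume
that for all $\lambda'\in(0,\lambda]$, every $\lambda'$-balanced tuple has
relative rank at least $f(\lambda')$. Then every proper
$\lambda$-expanding matrix with $n$ columns has maximum rank at least
$f(\lambda)n$ over $\mathbb{R}$.
\end{lemma}

\begin{proof}
Among the nonempty column sets maximizing $\lambda'=|S|/|N(S)|$, let $S$
be minimal. If $S'$ is disjoint from $S$, then
\[
\lambda'|N(S')\setminus N(S)|=\lambda'|N(S\cup S')|-|S|\ge|S'|.
\]
So the matrix is block triangular, with one diagonal block on
$N(S)\times S$ and the other one $\lambda$-expanding. By induction on
$n$, it suffices to make the first block $\lambda'$-balanced by positive
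row and column factors.

Let $W$ be the zero-one pattern of that block, and for
$\xi\in\mathbb{R}^S$ put
\[
w_i(\xi)=\sum_{j\in S}W_{ij}e^{\xi_j},\qquad
\Psi(\xi)=\lambda'\sum_{i\in N(S)}\log w_i(\xi)-\sum_{j\in S}\xi_j.
\]
Adding a constant to all $\xi_j$ does not change $\Psi$. If
$\min\xi=0$ and $S_t=\{j\mid\xi_j>t\}$, then
\[
\Psi(\xi)\ge\int_0^{\max\xi}\bigl(\lambda'|N(S_t)|-|S_t|\bigr)\,dt.
\]
By the minimality of $S$, the integrand is bounded below by a positive
constant. Hence $\Psi$ attains its minimum at some $\xi$. There, the
matrix $(\lambda'W_{ij}e^{\xi_j}/w_i(\xi))$ has column sums $1$ and row
sums $\lambda'$. Multiply row $i$ of the block by
$(\lambda'/w_i(\xi))^{1/2}$ and column $j$ by $e^{\xi_j/2}$. As the block
is proper, the two sums in \eqref{e:bal} are diagonal matrices, and their
diagonal entries are these column and row sums.
\end{proof}

Now fix a $\lambda$-balanced tuple, $0<\lambda\le1$. For real matrices of
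equal size put $\ip PQ=\frac1n\tr P^TQ$. For families of matrices, inner
products are summed over the index set. We extend the inner product to
matrix polynomials in commuting variables $x_1,\dots,x_q,y_1,\dots,y_q$
by declaring the monomials $x^\alpha y^\beta$ orthogonal, of squared norm
$\alpha!\,\beta!$. Then $\partial_a=\partial/\partial x_a$ is adjoint to
multiplication by $x_a$, and likewise for $y_a$. If $P$ has bidegree
$(i,j)$ and \emph{coefficient family} $f$, that is,
\[
P=\sum x_{a_1}\cdots x_{a_i}\,y_{b_1}\cdots y_{b_j}\,
f(a_1,\dots,a_i;b_1,\dots,b_j),
\]
where $f$ need not be symmetric, then
\begin{equation}\label{e:coef}
\|P\|^2=\sum_{\sigma,\tau}\ip f{f\circ(\sigma,\tau)}\le i!\,j!\,\|f\|^2.
\end{equation}
Here $\sigma$ and $\tau$ run through the permutations of the two groups
of arguments. The same formula holds for the variables $x$ alone, with
values of $f$ that are polynomials in $y$.

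The map $P\mapsto P^\dagger$, $P^\dagger(x,y)=P(y,x)^T$, is an isometry
that reverses products. For square $P$, the parts
$P^\pm=(P\pm P^\dagger)/2$ are orthogonal. Put
\[
A=\sum_ax_aA_a,\qquad DP=\sum_aA_a^T\partial_aP,\qquad
D'P=\sum_a(\partial_aP)A_a^T.
\]
Thus $D$ and $D'$ are adjoint to left and right multiplication by $A$.
By \eqref{e:bal}, outer factors can be cancelled whenever the sizes fit:
\begin{equation}\label{e:cancel}
\begin{aligned}
\sum_a\ip{A_aP}{A_aQ}&=\ip PQ,&
\sum_a\ip{PA_a^T}{QA_a^T}&=\ip PQ,\\
\sum_a\ip{A_a^TP}{A_a^TQ}&=\lambda\ip PQ,&
\sum_a\ip{PA_a}{QA_a}&=\lambda\ip PQ.
\end{aligned}
\end{equation}
Passing to adjoints, the maps that send a family $(P_a)$ to
$\sum A_a^TP_a$, $\sum A_aP_a$ and $\sum P_aA_a^T$ have norms $1$,
$\sqrt\lambda$ and $\sqrt\lambda$. If $P$ has bidegree $(i,j)$, then
$\sum_a\|\partial_aP\|^2=i\|P\|^2$. This gives the first line of
\begin{equation}\label{e:norms}
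\begin{aligned}
\|DP\|^2&\le i\|P\|^2,&\|D'P\|^2&\le\lambda i\|P\|^2,\\
\|AP\|^2&\le(i+1)\|P\|^2,&\|PA\|^2&\le\lambda(i+1)\|P\|^2,\\
\|PA^\dagger\|^2&\le(j+1)\|P\|^2,&
\|A^\dagger P\|^2&\le\lambda(j+1)\|P\|^2.
\end{aligned}
\end{equation}
The second line follows by taking adjoints, and the third by applying
$\dagger$.

Finally, let $\zeta_1,\dots,\zeta_q$ be independent standard complex
Gaussian variables, and put
\[
\widehat P=\Bigl(\exp\Bigl(-\sum_a
\frac{\partial^2}{\partial x_a\partial y_a}\Bigr)P\Bigr)(\zeta,\bar\zeta).
\]
The monomials $x^\alpha y^\beta$ are mapped to the complex Hermite
polynomials, which are orthogonal with mean square $\alpha!\,\beta!$
\cite{Ito}. Hence
\begin{equation}\label{e:ito}
\tfrac1n\,\mathbb{E}\tr\widehat P^*\widehat P=\|P\|^2.
\end{equation}
Directly from the definition, $P^\dagger$ is mapped to $\widehat P^*$,
and $y_aP+\partial_aP$ is mapped to $\bar\zeta_a\widehat P$.

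\section{Results}
Up to and including Proposition \ref{p:exact}, $A_1,\dots,A_q$ is a
$\lambda$-balanced tuple of relative rank $\rho$, and $0<\lambda\le1$.
Our lower bounds come from suitable choices of $M$ in the following
lemma.

\begin{lemma}\label{l:test}
For every matrix polynomial $M$ of size $m\times n$,
\[
1-\rho\le\|I-(A^\dagger M+DM)^+\|^2,\qquad
\lambda^{-1}-\rho\le\|I-(MA^\dagger+D'M)^+\|^2.
\]
\end{lemma}

\begin{proof}
For $P=I-(A^\dagger M+DM)^+$ we have
$\widehat P=I-(\widehat A^*\widehat M+\widehat M^*\widehat A)/2$, where
$\widehat A=\sum\zeta_aA_a$. If $\Pi$ is the orthogonal projection onto
$\ker\widehat A$, then $\Pi\widehat P\Pi=\Pi$. Therefore
$\tr\widehat P^*\widehat P\ge\tr\Pi\ge n-\rho n$, and \eqref{e:ito} gives
the first claim. For the second, use $\ker\widehat A^*$, whose dimension
is at least $m-\rho n$.
\end{proof}

We shall build $M$ from the polynomials $U_j$ defined by
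\[
X=A^\dagger A,\qquad Y=AA^\dagger,\qquad U_j=AX^j=Y^jA,\qquad
u_j=\|U_j\|^2,
\]
and from one correction term $G$. To define it, put
\begin{gather*}
Z_{bc}=\sum_aA_a^TA_bA_c^TA_a,\qquad Z'_{bc}=\sum_aA_aA_b^TA_cA_a^T,\\
G_b=\sum_{a,c}A_aA_c^TA_bA_a^TA_c=\sum_cA_cZ_{bc}=\sum_cZ'_{cb}A_c,\\
Z=\sum_aA_a^TYA_a,\qquad Z'=\sum_aA_aXA_a^T,\qquad G=\sum_bx_bG_b.
\end{gather*}
Note that $\|A\|=1$, that $X$, $Y$, $Z$ and $Z'$ are fixed by $\dagger$,
and that
\begin{equation}\label{e:G}
\ip{A^\dagger M_0}Z=\ip{M_0A^\dagger}{Z'}=\ip{M_0}G
\end{equation}
for all $M_0$ of bidegree $(1,0)$. We abbreviate
\[
h=\ip AG\ge0,\qquad\kappa=\|G\|^2,\qquad z=\|Z\|^2,\qquad z'=\|Z'\|^2.
\]

\begin{lemma}\label{l:low}
We have $u_1=\lambda+h$ and
\begin{gather}
\|Y^2\|^2=\lambda+2h+z,\qquad\|X^2\|^2=\lambda^2+2\lambda h+z',
\label{e:XY}\\
u_2\ge\lambda^2+3\lambda h+\lambda z+z'+2\kappa.\label{e:u2}
\end{gather}
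Moreover, there are $\delta,\omega\ge0$ such that, with
$E=U_1-AZ-\lambda^{-1}Z'A$,
\begin{equation}\label{e:defect}
z=\lambda-\delta-\omega,\qquad z'=\kappa+\lambda\omega,\qquad
\|E\|^2\le2(\delta+\kappa/\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Write $[abc\dots]$ for the alternating product $A_aA_b^TA_c\cdots$.
Summing over all letters and rotating the factors under the trace, we find
\begin{align*}
\sum\ip{[abc]}{[cba]}&=\tfrac1n\sum\tr
A_c^T(A_bA_a^TA_cA_b^TA_a)=h,\\
\sum\ip{[abcd]}{[cdab]}&=\tfrac1n\sum\tr
(A_c^TA_bA_a^TA_c)(A_d^TA_aA_b^TA_d)=z,\\
\sum\ip{[abcde]}{[adebc]}&=\tfrac1n\sum\tr
(A_dA_c^TA_bA_d^T)(A_eA_b^TA_cA_e^T)=z',\\
\sum\ip{[abcde]}{[cbeda]}&=\tfrac1n\sum\tr
(A_c^TA_bA_a^TA_cA_b^T)(A_eA_d^TA_aA_e^TA_d)=\kappa.
\end{align*}
In the third line, $A_a$ has been cancelled first. The formulas for $u_1$,
$\|Y^2\|^2$ and $\|X^2\|^2$ now follow from \eqref{e:coef} and
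\eqref{e:cancel}. For $u_2$, formula \eqref{e:coef} pairs $[abcde]$ with
twelve rearrangements. The rearrangement $[abcde]$ contributes
$\lambda^2$. Each of $[cbade]$, $[abedc]$ and $[adcbe]$ contributes
$\lambda h$. Next, $[cdabe]$ contributes $\lambda z$ and $[adebc]$
contributes $z'$. The mutually inverse rearrangements $[cbeda]$ and
$[ebadc]$ contribute $\kappa$ each. The remaining four terms are
nonnegative because the $A_a$ are. This proves \eqref{e:u2}.

On families $f(a,b,c)$ of $m\times n$ matrices, define
\begin{align*}
(\pi f)(a,b,c)&=A_c\sum_iA_i^Tf(a,b,i),\\
(\pi'f)(a,b,c)&=\lambda^{-1}\sum_if(i,b,c)A_i^TA_a.
\end{align*}
By \eqref{e:bal}, these maps are orthogonal projections. They commute, as
they act on different arguments and on different sides. For
$f(a,b,c)=[abc]$, the families $f$, $\pi f$, $\pi'f$ and $\pi\pi'f$ are
\[
[abc],\qquad A_cZ_{ab},\qquad\lambda^{-1}Z'_{bc}A_a,\qquad
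\lambda^{-1}A_cG_b^TA_a,
\]
with squared norms $\lambda$, $z$, $z'/\lambda$ and $\kappa/\lambda$. Put
$\delta=\|(1-\pi)(1-\pi')f\|^2$ and $\omega=\|(1-\pi)\pi'f\|^2$. The two
equations in \eqref{e:defect} follow. Finally, $E$ has the coefficient
family
\[
f-\pi f-\pi'f=(1-\pi)(1-\pi')f-\pi\pi'f,
\]
whose squared norm is $\delta+\kappa/\lambda$, and \eqref{e:coef}
applies.
\end{proof}

The next lemma does not use nonnegativity.

\begin{lemma}\label{l:beta}
For $j\ge1$, the number $\beta_j=\|X^{j+1}\|^2+\|Y^{j+1}\|^2$ satisfies
\[
\beta_j\le(j+1+\lambda)u_j+\frac{j}{(j+1)(j+2)}\,u_{j+1}.
\]
\end{lemma}

\begin{proof}
Put $\nu=j+2$ and $P=U_j^\dagger$, so that $PA=X^{j+1}$, $AP=Y^{j+1}$ and
$APA=U_{j+1}$. Let $f_0$ be the symmetric coefficient family of $P$ with
respect to $x$, and put
\[
f(a_1,\dots,a_\nu)=A_{a_1}f_0(a_2,\dots,a_{\nu-1})A_{a_\nu}.
\]
Let $S$, $S_1$ and $S_\nu$ denote averaging over all permutations of the
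arguments, over those fixing the first, and over those fixing the last.
By \eqref{e:coef} and \eqref{e:cancel},
\begin{align*}
j!\,\|f\|^2&=\lambda u_j,&\nu!\,\|Sf\|^2&=u_{j+1},\\
(j+1)!\,\|S_1f\|^2&=\|X^{j+1}\|^2,&
(j+1)!\,\|S_\nu f\|^2&=\lambda\|Y^{j+1}\|^2.
\end{align*}
Consider the orthogonal projections $Q=S_1-S$ and $Q'=S_\nu-S$. Let
$\tau_i$ exchange the arguments $1$ and $i$, with $\tau_1$ the identity.
For $v,v'\in\im Q$ we have $\sum_i\tau_iv'=\nu Sv'=0$, and
$\ip v{\tau_iv'}$ has the same value for all $i\ge2$. Hence
\[
\ip v{\tau_\nu v'}=-\theta\ip v{v'},\qquad\theta=1/(j+1).
\]
As $\tau_\nu$ maps $\im Q$ isometrically onto $\im Q'$, the cosine of the
angle between these spaces is at most $\theta$, and so
$\|Q+Q'\|\le1+\theta$. Thus $\lambda Q+Q'=\lambda(Q+Q')+(1-\lambda)Q'$ has
norm at most $1+\lambda\theta$. It vanishes on $\im S$, so that
\[
\lambda\|S_1f\|^2+\|S_\nu f\|^2
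\le(1+\lambda\theta)\|f\|^2+\lambda(1-\theta)\|Sf\|^2.
\]
Multiplication by $(j+1)!/\lambda$ gives the claim.
\end{proof}

\begin{proposition}\label{p:all}
$\rho\ge\varphi(\lambda)$.
\end{proposition}

\begin{proof}
Put $L_j=DU_j$ and $R_j=D'U_j$. By the product rule,
\begin{equation}\label{e:L}
\begin{aligned}
L_1&=X+Z,&L_2&=X^2+ZX+\textstyle\sum_aA_a^TY^2A_a,\\
R_1&=\lambda Y+Z',&R_2&=\lambda Y^2+YZ'+\textstyle\sum_aA_aX^2A_a^T.
\end{aligned}
\end{equation}
Take $M=M_0+\sum_{j=1}^4(-1)^jt_jU_j$, with $M_0$ of bidegree $(1,0)$ and
real $t_j$. The homogeneous components of $A^\dagger M+DM$ are
\[
DM_0,\quad A^\dagger M_0-t_1L_1,\quad
(-1)^j(t_jL_j-t_{j-1}X^j)\ \ (2\le j\le4),\quad t_4X^5.
\]
Those of $MA^\dagger+D'M$ are analogous, with $R_j$ and $Y$. We have
$\ip{L_j^+}{X^j}=\ip{R_j^+}{Y^j}=u_j$. Expand the two bounds of Lemma
\ref{l:test} and take their mean. For the two lowest components, use
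$\|P^+\|\le\|P\|$, \eqref{e:cancel}, \eqref{e:norms} and \eqref{e:G}. The
result is
\begin{equation}\label{e:rho}
\rho\ge2\ip{M_0}{(1+\lambda t_1)A+t_1G}-(1+\lambda)\|M_0\|^2-\Sigma,
\end{equation}
where
\[
\Sigma=\sum_{j=1}^4t_j^2d_j-2\sum_{j=2}^4t_{j-1}t_ju_j,\qquad
d_j=\tfrac12\bigl(\|L_j^+\|^2+\|R_j^+\|^2+\beta_j\bigr).
\]

We first estimate the $d_j$. Moving factors and derivatives across the
inner product yields
\[
\ip{L_j}{L_j^\dagger}
=\sum_{a,b}\Bigl\langle A_a^T\partial_aU_j,
\frac{\partial U_j^\dagger}{\partial y_b}A_b\Bigr\rangle
=\ip{U_jA^\dagger}{AU_j^\dagger}=\|Y^{j+1}\|^2,
\]
and in the same way $\ip{R_j}{R_j^\dagger}=\|X^{j+1}\|^2$. Since
$\ip P{P^\dagger}=\|P^+\|^2-\|P^-\|^2$, we obtain two expressions,
\begin{equation}\label{e:d}
d_j=\beta_j+\tfrac12\bigl(\|L_j^-\|^2+\|R_j^-\|^2\bigr)
=\tfrac34\beta_j+\tfrac14\bigl(\|L_j\|^2+\|R_j\|^2\bigr).
\end{equation}
By \eqref{e:norms}, both $\beta_j$ and $\|L_j\|^2+\|R_j\|^2$ are at most
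$2(j+1)u_j$, and $u_4\le20u_3$. The second expression in \eqref{e:d} and
Lemma \ref{l:beta} therefore give
\[
d_4\le10u_4,\qquad
d_3\le\tfrac{23}4u_3+\tfrac9{80}u_4\le6u_3+\tfrac1{10}u_4.
\]
For $j\le2$ we use the first expression. By \eqref{e:L}, $d_1=\beta_1$.
Comparing \eqref{e:L} with
\[
A^\dagger E=X^2-XZ-\lambda^{-1}A^\dagger Z'A,\qquad
\lambda EA^\dagger=\lambda Y^2-\lambda AZA^\dagger-Z'Y
\]
shows that $L_2^-=(A^\dagger E)^-$ and $R_2^-=(\lambda EA^\dagger)^-$. By
\eqref{e:norms} and \eqref{e:defect}, both have squared norm at most
$2\lambda\|E\|^2\le4(\lambda\delta+\kappa)$. With $\mu=3+\lambda$, Lemma
\ref{l:beta} now gives
\[
d_2\le\mu u_2+\tfrac16u_3+4(\lambda\delta+\kappa).
\]

Choose $t_1=t>0$, $t_2=t/\mu$, $t_3=t_2/6$ and $t_4=t_3/10$. When the
above estimates are inserted into $\Sigma$, the terms in $u_3$ and $u_4$
cancel, and
\[
\Sigma/t^2\le\beta_1-u_2/\mu+4(\lambda\delta+\kappa)/\mu^2.
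\]
Put $w=(6+3\lambda+\lambda^2)/\mu$, and note that $w\ge1+\lambda$. By
Lemma \ref{l:low},
\begin{align*}
\Sigma/t^2&\le\lambda w+\Bigl(2+2\lambda-\frac{3\lambda}\mu\Bigr)h
+\Bigl(\frac\lambda\mu+\frac4{\mu^2}\Bigr)\kappa\\
&\qquad-\Bigl(\frac3\mu-\frac{4\lambda}{\mu^2}\Bigr)\delta
-\frac{3-2\lambda-\lambda^2}\mu\,\omega\\
&\le\lambda w+2wh+\kappa/2,
\end{align*}
where the last step uses $\lambda\le1$ and $h\ge0$. Finally, let $t$ be
the solution of $1+\lambda t=(1+\lambda)wt$, and take
$M_0=((1+\lambda t)A+tG)/(1+\lambda)$. Then \eqref{e:rho} becomes
\[
\rho\ge wt(1+\lambda t)+2wt^2h+\frac{t^2\kappa}{1+\lambda}-\Sigma
\ge wt=\frac w{(1+\lambda)w-\lambda}=\varphi(\lambda).\qedhere
\]
\end{proof}

For small $\lambda$, all the $U_j$ can be used, and this leads to the
sharp bound.

\begin{proposition}\label{p:exact}
If $\lambda\le1/5$, then $\rho\ge(1-e^{-\lambda})/\lambda$.
\end{proposition}

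\begin{proof}
We have $D'U_j=\lambda Y^j+J_j$, where
\begin{equation}\label{e:J}
J_j=\sum_{r=0}^{j-1}Y^{j-1-r}\sum_aA_aA^\dagger Y^rAA_a^T.
\end{equation}
In particular, $J_0=0$ and $J_1=Z'$. Put
\[
v_j=\|Y^j\|^2,\qquad g_j=\ip{Y^j}{J_j},\qquad
\varepsilon_j=(j+1)u_j-v_{j+1}.
\]
Then $g_j\ge0$ because the $A_a$ are nonnegative, and
$\varepsilon_j\ge0$ by \eqref{e:norms}. Further, $v_0=1/\lambda$ and
$u_j=\ip{Y^j}{D'U_j}=\lambda v_j+g_j$. Induction gives
\begin{equation}\label{e:v}
\frac{v_j}{j!}=\lambda^{j-1}+\sum_{i<j}\lambda^{j-1-i}
\Bigl(\frac{g_i}{i!}-\frac{\varepsilon_i}{(i+1)!}\Bigr).
\end{equation}
Lemma \ref{l:low} shows that
\begin{equation}\label{e:first}
\varepsilon_1=\lambda-z=\delta+\omega,\qquad
z'\le\kappa+\varepsilon_1/5,\qquad g_2=u_2-\lambda v_2\ge3\kappa.
\end{equation}

We claim that all $J_j$ are controlled by $z'$ and $\varepsilon_1$:
\begin{equation}\label{e:Jbound}
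\|J_j\|\le j!\,j\,\lambda^{(j-1)/2}
\Bigl(\sqrt{z'}+\frac{j-1}2\sqrt{2\lambda\varepsilon_1}\Bigr).
\end{equation}
Indeed, let $W$ run through the family of all products of $r$ factors
$[de]=A_dA_e^T$. The inner sum in \eqref{e:J} has the coefficient family
\begin{equation}\label{e:comm}
\sum_aA_aA_b^TW[ca]
=Z'_{bc}W+\sum_aA_aA_b^T\bigl(W[ca]-[ca]W\bigr).
\end{equation}
By \eqref{e:cancel}, an outer factor $[de]$ with new indices multiplies
the squared norm of a family by $\lambda$, on either side. So the first
term on the right of \eqref{e:comm} has norm $\lambda^{r/2}\sqrt{z'}$.
The family $[deca]-[cade]$ has squared norm $2\lambda-2z=2\varepsilon_1$.
Moving $[ca]$ through $W$ one factor at a time, we see that the family
$W[ca]-[ca]W$ has norm at most
$r\lambda^{(r-1)/2}\sqrt{2\varepsilon_1}$. Multiplication by $A_b^T$ and
the map $(P_a)\mapsto\sum A_aP_a$ each contribute a factor of at most
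$\sqrt\lambda$. Hence the $r$th term of \eqref{e:J} has a coefficient
family of norm at most
\[
\lambda^{(j-1)/2}\bigl(\sqrt{z'}+r\sqrt{2\lambda\varepsilon_1}\bigr).
\]
Apply \eqref{e:coef} and sum over $r$ to obtain \eqref{e:Jbound}.

Now put
\[
t_j=e^{-\lambda}\sum_{i\ge0}\frac{\lambda^i}{(j+1+i)!},\qquad
M=\sum_{j=0}^K(-1)^jt_jU_j.
\]
Then $t_{-1}=1$ and $t_{j-1}-\lambda t_j=e^{-\lambda}/j!$. So the
homogeneous components of $\psi=I-MA^\dagger-D'M$ are
\[
(-1)^j\Bigl(\frac{e^{-\lambda}}{j!}Y^j-t_jJ_j\Bigr)\quad(0\le j\le K),
\qquad(-1)^{K+1}t_KY^{K+1}.
\]
We have $t_j\le1/(j+1)!$, and $u_j\le j!\,(j+1)!\,\lambda^j$ by
\eqref{e:norms}. Together with \eqref{e:Jbound}, this shows that the last
component tends to zero and that the series below converge absolutely.
Inserting \eqref{e:v} and exchanging the order of summation, we get
\begin{align*}
\lim_{K\to\infty}\|\psi\|^2
&=\sum_{j\ge0}\Bigl(\frac{e^{-2\lambda}v_j}{j!^2}
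-\frac{2e^{-\lambda}t_jg_j}{j!}+t_j^2\|J_j\|^2\Bigr)\\
&=\frac{e^{-\lambda}}\lambda
-e^{-\lambda}\sum_{j\ge0}t_j
\Bigl(\frac{g_j}{j!}+\frac{\varepsilon_j}{(j+1)!}\Bigr)
+\sum_{j\ge1}t_j^2\|J_j\|^2.
\end{align*}
Next, replace $M$ by $M+tG$, where $t=t_1/(1+\lambda)$. Since
$\ip I{D'G}=\ip Y{GA^\dagger}=h$, it follows from \eqref{e:G} and
\eqref{e:norms} that $\|\psi\|^2$ changes by
\[
-2tt_1\kappa+t^2\bigl(\|D'G\|^2+\|GA^\dagger\|^2\bigr)
\le-t_1^2\kappa/(1+\lambda).
\]
By the second bound of Lemma \ref{l:test}, it remains to prove
\begin{equation}\label{e:goal}
t_1^2\Bigl(z'-\frac\kappa{1+\lambda}\Bigr)+\sum_{j\ge2}t_j^2\|J_j\|^2
\le\frac{e^{-\lambda}}2\,(t_1\varepsilon_1+t_2g_2).
\end{equation}

Multiply \eqref{e:goal} by $e^{2\lambda}$, and use
\[
1\le(j+1)!\,e^\lambda t_j\le\Bigl(1-\frac1{5(j+2)}\Bigr)^{-1}.
\]
By \eqref{e:first}, the right hand side becomes at least
$(\kappa+\varepsilon_1)/4$, and the first term on the left becomes at most
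$(15/28)^2(\kappa/6+\varepsilon_1/5)$. For the series, use
\eqref{e:Jbound}, the inequality $(a+b)^2\le\frac43a^2+4b^2$, and the
substitution $r=j-1$. This bounds it by
\[
\Bigl(\frac{20}{19}\Bigr)^2\sum_{r\ge1}\eta_r
\Bigl(\frac43z'+\frac25r^2\varepsilon_1\Bigr),\qquad
\eta_r=5^{-r}\Bigl(\frac{r+1}{r+2}\Bigr)^2.
\]
Keeping the first two terms and using $\eta_r\le5^{-r}$ for the others,
we have
\[
\sum_r\eta_r\le\tfrac4{45}+\tfrac9{400}+\tfrac1{100}<0.122,\qquad
\sum_rr^2\eta_r\le\tfrac{15}{32}-\tfrac19-\tfrac7{100}<0.288.
\]
So the series contributes at most $0.19z'+0.13\varepsilon_1$. Altogether,
the left hand side is at most
\[
0.29\Bigl(\frac\kappa6+\frac{\varepsilon_1}5\Bigr)
+0.19\Bigl(\kappa+\frac{\varepsilon_1}5\Bigr)+0.13\varepsilon_1
\le0.24(\kappa+\varepsilon_1),
\]
which proves \eqref{e:goal}.
\end{proof}

We return to submatrices of $T_k(H)$ over general fields.

\begin{theorem}\label{t:main}
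Let $\F$ be an infinite field and $0<\lambda\le1$. Then
\begin{equation}\label{e:both}
\frac1{1+\lambda}\le\gamma_\F(\lambda)\le\frac{1-e^{-\lambda}}\lambda.
\end{equation}
\begin{enumerate}
\item If $\F$ has characteristic two, the first inequality is an
equality.
\item If $\F$ has characteristic zero and $\lambda\le1/5$, the second
inequality is an equality.
\item If $\F$ has characteristic zero, then
$\gamma_\F(\lambda)\ge\varphi(\lambda)$. In particular, \eqref{e:58} holds
for every submatrix $T$ of every $T_k(H)$ with \eqref{e:str}.
\end{enumerate}
All statements remain true if only blocks of size $1\times1$ are
admitted. The lower bounds in characteristic zero hold for all proper
matrices.
\end{theorem}

\begin{proof}
The function $(1-e^{-\lambda})/\lambda$ is decreasing. So is $\varphi$ on
$(0,1]$, because $1/\varphi(\lambda)=\lambda+6/(6+3\lambda+\lambda^2)$ has
derivative at least $1/6$ there. Hence the lower bounds in characteristic
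zero follow from Lemma \ref{l:scale} and Propositions \ref{p:all} and
\ref{p:exact}. Note that $\varphi(1)=5/8$.

For the first inequality in \eqref{e:both}, let $T=\sum p_aA_a$ be a
$\lambda$-expanding submatrix with $n$ columns, and let $B=T(p)$ have the
maximum rank $r$. We recall Flanders' argument that
$A_a\ker B\subseteq\im B$. Suppose that $Bv=0$ and $A_av\notin\im B$, and
let $Bv_1,\dots,Bv_r$ be a basis of $\im B$. The $r+1$ vectors
$(B+tA_a)v_i$ and $A_av$ are independent for $t=0$, hence for some
$t\ne0$. Then $B+tA_a$ has rank greater than $r$, which is impossible.

Call the position of the last nonzero of a vector its leading index, and
let $S$ be the set of leading indices of the nonzero vectors in $\ker B$.
Then $|S|=n-r$. The nonzeros of $A_a$ lie on one diagonal of $T_k(H)$.
Therefore, if $v$ has leading index $j$ and $(A_a)_{ij}=1$, then $A_av$
has leading index $i$. So $N(S)$ consists of leading indices of vectors in
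$\im B$, of which there are $r$. It follows that $n-r\le\lambda r$.

For the upper bounds, let $\mathcal C$ and $\mathcal R$ be families of
subsets of $\{1,\dots,q\}$. Consider the matrix with columns
$C\in\mathcal C$ and rows $R\in\mathcal R$ whose entries are
\begin{equation}\label{e:incl}
T_{R,C}=\begin{cases}
p_a,&\text{if $R=C\cup\{a\}$ and $a\notin C$},\\
0,&\text{if there is no such $a$}.
\end{cases}
\end{equation}
Up to the order of rows and columns, it is a submatrix of $T_k(H)$ for the
scalar series $H(s)=\sum_ap_as^{-3^a}$ and $k=3^{q+1}$. To see this, give
a set $C$ the index $1+\sum_{a\in C}3^a$ and use the uniqueness of ternary
expansions. If every column of $T$ has $b$ nonzeros and every row has
$b'\le\lambda b$ nonzeros, then $T$ is $\lambda$-expanding, by double
counting.

First, split $q=db$ elements into $d$ groups of size
$b=\lceil d/\lambda\rceil$. Let $\mathcal R$ consist of the sets with
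exactly one element in every group. Let $\mathcal C$ consist of the sets
obtained from these by deleting one element. Then $T$ is
$\lambda$-expanding and has $db^{d-1}$ columns; for $d=b=2$ it is
\eqref{e:small}. Identify $\F^{\mathcal R}$ with $(\F^b)^{\otimes d}$, and
let $p^{(i)}\in\F^b$ collect the parameters of the $i$th group. Every
column is a pure tensor having $p^{(i)}$ as its $i$th factor, for some
$i$. Thus the columns vanish in $\bigotimes_i(\F^b/\F p^{(i)})$, a quotient
of dimension at least $(b-1)^d$. Hence
\[
\gamma_\F(\lambda)\le\frac bd\Bigl(1-\Bigl(1-\frac1b\Bigr)^d\Bigr)
\longrightarrow\frac{1-e^{-\lambda}}\lambda\qquad(d\to\infty).
\]

Second, let $q=d+\lceil(d+1)/\lambda\rceil$, and let $\mathcal C$ and
$\mathcal R$ consist of all sets of size $d$ and $d+1$, respectively.
Again $T$ is $\lambda$-expanding. In characteristic two, $T(p)$ is the map
$v\mapsto p\wedge v$ from $\bigwedge^d\F^q$ to $\bigwedge^{d+1}\F^q$, which
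has rank $\binom{q-1}d$ for $p\ne0$. Hence
$\gamma_\F(\lambda)\le(q-d)/q$, and this tends to $1/(1+\lambda)$ as
$d\to\infty$.
\end{proof}

The theorem also has a consequence in which no parameters occur.

\begin{corollary}
Let $\mathcal C$ be any finite family of $d$-element sets and
$\mathcal R$ any finite family of $(d+1)$-element sets. The rank over
$\mathbb{Q}$ of their zero-one inclusion matrix is at least $5/8$ of its
term rank. No constant above $1-1/e$ has this property.
\end{corollary}

\begin{proof}
The maximum rank of \eqref{e:incl} is attained at some $p$ without zero
components. Multiplying column $C$ by $\prod_{a\in C}p_a$ and dividing row
$R$ by $\prod_{a\in R}p_a$ turns $T(p)$ into the inclusion matrix. Now
apply Theorem \ref{t:main} and the first example in its proof.
\end{proof}

\section{Conclusions}
For $T_k(H)$ itself, maximum rank and term rank agree over every field
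\cite{Reissig}. For its submatrices, the worst ratio depends on the field.
It is $1/2$ over infinite fields of characteristic two and lies between
$5/8$ and $1-1/e$ in characteristic zero. Under $\lambda$-expansion with
$\lambda\le1/5$, the worst ratio in characteristic zero is
$(1-e^{-\lambda})/\lambda$. As the lower bounds in characteristic zero need
only properness, they also apply to patterned block Hankel, two-sided block
Toeplitz and multilevel Toeplitz matrices. They fail if parameters may
carry signs, as exterior multiplication shows.

We conjecture that $\gamma_\F(\lambda)=(1-e^{-\lambda})/\lambda$ in
characteristic zero for all $\lambda\le1$. For $\lambda>1/5$ we have proved
only \eqref{e:main}, and for infinite fields of odd characteristic only
\eqref{e:both}.

\end{document}
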